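# THE NUMBER OF REGIONS NEEDED FOR MULTIPLE EQUILIBRIA IN LINEAR MULTI-COMMODITY SPATIAL MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the linear multi-commodity transshipment equilibrium model. Its regional slope matrices are drawn from a compact family and need not be symmetric or positive definite. We first give a test that depends on the number $n$ of regions. If it is passed, equilibrium prices are unique on every network with at most $n$ regions, and a damped decomposition by commodities converges geometrically. When cross-price effects connect all the commodities, the test is also necessary, up to a small shift of the own-price slopes and a polynomial change in size. We then determine how large a network must be before uniqueness can fail. Suppose that a connected family misses the size-free weighted $\ell_r$ condition by $\varepsilon$. Then two equilibria occur with at most $\varepsilon^{-O(1)}$ regions for two commodities, $\exp(\varepsilon^{-1/2+o(1)})$ regions for three gross substitutes, and $\exp(\varepsilon^{-1+o(1)})$ regions for any fixed number of commodities. Explicit families show that the exponent $1/2$ is exact for three gross substitutes and that the exponent $1$ is exact for four or more.

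**Key Words.** Spatial equilibrium, Transshipment, Uniqueness, Decomposition by commodities, Gross substitutes, Orlicz norm.

## 1. INTRODUCTION

The classical theory of multi-commodity spatial equilibrium [13] assumes symmetric cross-price effects, so that an equilibrium solves a convex program. For symmetric positive definite regional matrices, Pang [10] showed that large models can be solved through a sequence of single-commodity problems. Later work [7, 11] treats asymmetric problems as variational inequalities, and experiments with relaxation on asymmetric data are reported in [8]. Once symmetry is dropped, however, regions that are well behaved in isolation may have several equilibria when they trade.

The purpose of this paper is to find out how many regions this takes. The familiar conditions on regional data, such as monotonicity and diagonal dominance, do not involve the size of the economy. Both are instances of accretivity in a weighted $\ell_r$ norm, which Aminzare and Sontag [2] showed to be preserved by diffusive coupling. Arcak and Sontag [3] use separable convex Lyapunov functions for the same purpose. For a different class of spatial models, Allen, Arkolakis and Li [1] give conditions that are sufficient for uniqueness, and necessary if uniqueness is required for all geographies. We know of no published estimate of what a size-free condition loses on a transshipment network of given size.

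We give a test for networks with at most $n$ regions. It guarantees existence, uniqueness and the convergence of a damped variant of Pang's hybrid method (Theorem 2). For compact families whose cross-price effects connect all commodities, it is necessary up to a shift of the slopes and a polynomial change in size (Theorem 5). Our principal results, Theorems 6 and 10, bound the smallest economy with two equilibria for such a family. In the worst case over gross substitutes, its size has three different orders of growth, according as there are two, three, or at least four commodities. In particular, a family may miss every weighted $\ell_r$ condition by $\varepsilon$ and still give unique prices on all networks of size up to exponential in $1/\varepsilon$.

The upper bounds come from averaging. If no small economy has two equilibria, a duality argument produces an Orlicz norm that works over a long range of scales. Averaging over these scales turns it into an $\ell_r$ norm, and the bounds measure the error made in doing so. The passage from Orlicz functions to powers through dilations goes back to Lindenstrauss and Tzafriri [9]. The convexity that permits our averaging comes from Thorin's proof of the Riesz interpolation theorem [5].

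## 2. THE MODEL AND THE TEST

There are $m\ge2$ commodities, indexed by $i,j$, and finitely many regions, indexed by $\alpha,\beta$. The unit cost of shipping commodity $i$ from $\alpha$ to $\beta$ is $c_{\alpha\beta i}\in[0,\infty]$, where $\infty$ means that the route is absent. An *equilibrium* consists of prices $p_\alpha\in\mathbb R^m$ and flows $X_{\alpha\beta i}$ on the existing routes that satisfy the following conditions.

(A) Linear regional excess supply:
$$f_\alpha(p_\alpha)=M_\alpha p_\alpha-b_\alpha .$$

(B) Market clearing:
$$f_{\alpha i}(p_\alpha)=\sum_\beta (X_{\alpha\beta i}-X_{\beta\alpha i}).$$

(C) Absence of arbitrage:
$$X_{\alpha\beta i}\ge0,\qquad c_{\alpha\beta i}+p_{\alpha i}-p_{\beta i}\ge0,\qquad (c_{\alpha\beta i}+p_{\alpha i}-p_{\beta i})X_{\alpha\beta i}=0 .$$

This is the transshipment model of [10] written in terms of prices. When $M_\alpha$ is invertible, its inverse is the matrix $B_\alpha$ of that paper.

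Throughout, $\mathcal M$ is a nonempty compact set of real $m\times m$ matrices. A model is *over* $\mathcal M$ if every $M_\alpha$ belongs to $\mathcal M$. Its intercepts and costs are arbitrary. We write $N(\mathcal M)$ for the least number of regions in a model over $\mathcal M$ with two distinct equilibrium price vectors, and put $N(\mathcal M)=\infty$ if there is no such model.

A model is *plain* if every route exists and the costs are symmetric, independent of the commodity, and between 1 and 2. All our upper bounds on $N$ are attained by plain models.

The commodities are *gross substitutes* if all off-diagonal entries of all $M\in\mathcal M$ are nonpositive. For $\Gamma\ge1$, draw an arc $i\to j$ when $i\ne j$ and $|M_{ij}|\ge1/\Gamma$ for some $M\in\mathcal M$. We call $\mathcal M$ *$\Gamma$-connected* if this digraph is strongly connected and all entries are at most $\Gamma$ in absolute value. Every compact family without a common block triangular form is $\Gamma$-connected for some $\Gamma$. The letter $C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $m$ and $\Gamma$ and may change from line to line.

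We now describe the test. A *gauge* is an $m$-tuple $\psi$ of continuous, odd, strictly increasing functions on $\mathbb R$. For $x\in\mathbb R^m$ put
$$\Psi_i(t)=\int_0^t\psi_i,\qquad \Psi(x)=\sum_i\Psi_i(x_i),\qquad S(x)=\sum_i x_i\psi_i(x_i),\qquad Q(M,x)=\sum_i\psi_i(x_i)(Mx)_i .$$
Note that $\Psi_i(t)\le t\psi_i(t)$ and $Q(M+tI,x)=Q(M,x)+tS(x)$. The gauge is a *certificate of order $n$* for $\mathcal M$ if, for some $\mu>0$,

$$Q(M,x)>\mu\Big(\Psi(x)-\frac1n\Big)\qquad\text{whenever } M\in\mathcal M,\ \Psi(x)\le1. \tag{2.1}$$

This is a condition in $m$ variables and does not involve the network.

The size-free conditions correspond to the power gauges $\psi_i(t)=d_i|t|^{r-1}\operatorname{sgn}t$. Define the *margin*

$$\lambda(\mathcal M)=\sup_{1<r<\infty,\ d>0}\ \ \min_{M\in\mathcal M,\ x\ne0}\ \frac{\sum_i d_i|x_i|^{r-1}\operatorname{sgn}(x_i)(Mx)_i}{\sum_i d_i|x_i|^r}. \tag{2.2}$$

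The value $r=2$ gives weighted monotonicity. The limits $r\to1$ and $r\to\infty$ give weighted column and row diagonal dominance. If $\lambda(\mathcal M)>0$, a single power gauge is a certificate of every order. Since $\lambda(\mathcal M+tI)=\lambda(\mathcal M)+t$, a margin of $-\varepsilon$ means that the own-price slopes fall short of the size-free condition by $\varepsilon$.

## 3. THE HYBRID METHOD

Like the method of [10], the following algorithm solves one single-commodity model at a time. It differs in that it relaxes prices rather than flows.

**Algorithm**

*Step 0.* Choose prices $p$ and a scalar $\omega>0$.

*Step 1.* For $i=1,\dots,m$ in turn, solve the single-commodity model with costs $c_{\alpha\beta i}$ and excess supply functions
$$t\longmapsto f_{\alpha i}(p_\alpha)+(t-p_{\alpha i})/\omega .$$
Replace the current prices of commodity $i$ by its equilibrium prices.

*Step 2.* Return to Step 1.

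Each subproblem is the optimality system of a strictly convex quadratic program in the prices, with the flows as multipliers. Its feasible set contains zero, so its prices exist and are unique. It is of the type treated in [12]. The fixed points of Step 1 are exactly the equilibrium price vectors of the full model.

The analysis uses one property of trade. It is an instance of complete accretivity in the sense of Bénilan and Crandall [4].

**Lemma 1.** *For one commodity, let $(p,X)$ and $(p',X')$ satisfy (C) with the same costs, and let $v,v'$ be their vectors of net exports. For every nondecreasing function $\phi$,*
$$\sum_\alpha\phi(p_\alpha-p'_\alpha)(v_\alpha-v'_\alpha)\le0 .$$

*Proof.* With $x=p-p'$, the sum equals $\sum_{\alpha,\beta}(X_{\alpha\beta}-X'_{\alpha\beta})(\phi(x_\alpha)-\phi(x_\beta))$. If $X_{\alpha\beta}>X'_{\alpha\beta}$, then $p_\beta-p_\alpha=c_{\alpha\beta}\ge p'_\beta-p'_\alpha$, so $x_\beta\ge x_\alpha$. The opposite case is symmetric. Hence no term is positive. Q.E.D.

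**Theorem 2.** *Suppose that $\mathcal M$ has a certificate of order $n$. Then every model over $\mathcal M$ with at most $n$ regions has exactly one equilibrium price vector. There is $\omega_0>0$, the same for all these models, such that for $0<\omega\le\omega_0$ the algorithm converges to it geometrically from every starting point.*

*Proof.* Let $V(x)=\sum_\alpha\Psi(x_\alpha)$, and let $\|\cdot\|$ be the norm with unit ball $\{V\le1\}$. Write $\mathbf M$ for the block diagonal matrix with blocks $M_\alpha$, and $\mathbf U$ for its upper triangular part, diagonal included.

If $\|z\|=1$, then $V(z)=1$, and summing (2.1) over the regions gives $\langle\nabla V(z),\mathbf Mz\rangle>0$. By compactness this quantity is at least some $2q>0$, uniformly over the models in question.

Apply Step 1 to two price vectors. Let $x$ be their difference before the step and $z$ their difference after it, and assume $z\ne0$. The differences of the net exports in the $m$ subproblems form the vector
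$$\mathbf Mz+\mathbf U(x-z)+(z-x)/\omega .$$
Apply Lemma 1 to commodity $i$ with $\phi(t)=\psi_i(t/\|z\|)$, and sum over $i$. After dividing $x$ and $z$ by $\|z\|$ we obtain

$$2q+\langle\nabla V(z),\mathbf U(x-z)\rangle+\frac{1-V(x)+D(x,z)}{\omega}\le0, \tag{3.1}$$

where $D(x,z)=V(x)-V(z)-\langle\nabla V(z),x-z\rangle$. By strict convexity, $D$ is positive unless $x=z$.

Consider the compact set on which $\|z\|=1$, $\|x\|\le2$ and all $M_\alpha\in\mathcal M$. On its closed subset where $\langle\nabla V(z),\mathbf U(x-z)\rangle\le-q$, we have $x\neq z$, so $D$ is bounded away from zero there. Hence there is $\omega_0$ such that, for $\omega\le\omega_0$,
$$q+\langle\nabla V(z),\mathbf U(x-z)\rangle+D(x,z)/\omega\ge0$$
on the whole set. By (3.1), either $\|x\|>2$ or $V(x)\ge1+\omega q$. In both cases $\|x\|$ is at least a fixed number greater than 1. Thus Step 1 is a contraction, and the assertions follow from Banach's fixed point theorem. Q.E.D.

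## 4. THE NECESSITY OF THE TEST

We first show how to build two equilibria from a list of price differences.

**Lemma 3.** *Let $(M_\alpha,x_\alpha)$, $\alpha=1,\dots,k$, be pairs in $\mathcal M\times\mathbb R^m$, with the $x_\alpha$ not all zero. Suppose that*

$$\sum_{\alpha:\,|x_{\alpha i}|\ge t}\operatorname{sgn}(x_{\alpha i})(M_\alpha x_\alpha)_i\le0\qquad\text{for all } i \text{ and all } t>0. \tag{4.1}$$

*Then some plain model over $\mathcal M$ with $2^{m+1}k$ regions has two equilibrium price vectors.*

*Proof.* Scale the list so that $|x_{\alpha i}|\le1/2$, adjoin the pairs $(M_\alpha,-x_\alpha)$, and put $u_\alpha=M_\alpha x_\alpha$. Then $\sum_\alpha u_{\alpha i}=0$. Moreover, $\sum_{x_{\alpha i}>t}u_{\alpha i}\le0$ for every real $t$. This follows from (4.1) for $t\ge0$, and then from symmetry for $t<0$.

Consequently there are flows $F_{\alpha\beta i}\ge0$ with net exports $u_{\alpha i}$ such that $F_{\alpha\beta i}>0$ only if $x_{\alpha i}\le x_{\beta i}$. To obtain them, group the indices by the value of $x_{\alpha i}$ and collect the balance of each group at one of its members. Then pass the accumulated surplus, which is nonnegative, from each group to the next higher one.

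Take as regions the pairs $(\alpha,s)$ with $s\in\{0,1\}^m$, and give $(\alpha,s)$ the matrix $M_\alpha$. Define two price vectors by
$$p_{(\alpha,s)}=s,\qquad p'_{(\alpha,s)}=s+x_\alpha .$$
Let the cost between two regions be the larger of 1 and the $\ell_\infty$ distance between their prices $p'$. These costs are plain, and both $p$ and $p'$ satisfy the price inequalities in (C).

For each $i$ and each $s$ with $s_i=0$, let $\bar s$ be obtained by changing $s_i$ to 1. In $X'$, ship $F_{\alpha\beta i}$ units of commodity $i$ from $(\alpha,s)$ to $(\beta,\bar s)$. In $X$, ship the same amount from $(\beta,s)$ to $(\alpha,\bar s)$.

Suppose that this amount is positive. The first route then costs $1+x_{\beta i}-x_{\alpha i}$, which is its price gap under $p'$. The second costs 1, which is its price gap under $p$. So both $(p,X)$ and $(p',X')$ satisfy (C).

At each region $(\alpha,s)$, the net exports under $X'$ exceed those under $X$ by $u_\alpha=M_\alpha x_\alpha$. Choose the intercepts so that $(p,X)$ satisfies (B). Then $(p',X')$ satisfies it as well. Q.E.D.

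The next section requires $Q$ at complex vectors. With $\operatorname{sgn}z_i=z_i/|z_i|$ and $\operatorname{sgn}0=0$, put
$$Q(M,z)=\operatorname{Re}\sum_i\psi_i(|z_i|)\,\overline{\operatorname{sgn}z_i}\,(Mz)_i .$$
For real vectors this agrees with the earlier definition.

**Proposition 4.** *Let $\mathcal M$ be $\Gamma$-connected, $n\ge1$ and $0<\delta\le1$. Suppose that no plain model over $\mathcal M$ with at most $Cn^2\delta^{-6}$ regions has two equilibrium price vectors, where $C$ is sufficiently large. Then there is a gauge such that*

$$Q(M+\delta I,z)\ge-\frac{\delta}{2n}\qquad\text{whenever } M\in\mathcal M,\ z\in\mathbb C^m,\ \max_i\Psi_i(|z_i|)\le1. \tag{4.2}$$

*Proof.* We use a small constant $\rho>0$, fixed in part (ii), and an integer $K=O(n\delta^{-3})$, fixed in part (iv). Let $G=\{0,\pm1/K,\dots,\pm1\}^m$. For $w\in[\rho,1]^m$ write $W=\operatorname{diag}w$ and $A=W^{-1}MW$. For $\xi\in G$ define $T(M,\xi,w)\in\mathbb R^{mK}$ by
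$$T_{ik}=\operatorname{sgn}(\xi_i)(A\xi)_i\,\mathbf 1[\,|\xi_i|\ge k/K\,],\qquad 1\le k\le K .$$
Let $\Pi(w)$ be the set of probability vectors $\pi=(\pi_{ik})$ such that
$$\langle\pi,T(M,\xi,w)\rangle\ge-1/K\qquad\text{for all } M\in\mathcal M,\ \xi\in G.$$

(i) *The set $\Pi(w)$ is nonempty.* Otherwise the minimax theorem gives a convex combination of the vectors $T(M,\xi,w)$ with every coordinate below $-1/K$. By Carathéodory's theorem, $mK+1$ of the vectors suffice. Their coordinates are $O(1)$.

Multiply the weights by $CK^2$ and round them down to integers. Rounding changes each coordinate of the sum by $O(K)$, so all coordinates stay negative if $C$ is large. The pairs $(M,W\xi)$, repeated with these multiplicities, satisfy (4.1), and their vectors are not all zero. Lemma 3 gives a plain model with $O(K^2)$ regions and two equilibrium price vectors, contrary to the hypothesis.

(ii) *There are $w$ and $\pi\in\Pi(w)$ for which every sum $\pi_i=\sum_k\pi_{ik}$ equals $1/m$.* Let $\Omega(\pi)$ be the set of minimizers of $\sum_i(\pi_i-1/m)w_i$ over $[\rho,1]^m$. Both $\Pi$ and $\Omega$ have closed graphs and nonempty convex values. Kakutani's theorem gives a pair with $\pi\in\Pi(w)$ and $w\in\Omega(\pi)$. Thus $w_i=\rho$ if $\pi_i>1/m$, and $w_i=1$ if $\pi_i<1/m$.

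Suppose that the $\pi_i$ are not all equal. Follow a simple directed path from an index with $\pi_i>1/m$ until it first reaches one with $\pi_i<1/m$. Some arc $i\to j$ of this path has $\pi_i\ge1/m$ and $w_j/w_i\ge\rho^{-1/m}$. Take $M$ with $|M_{ij}|\ge1/\Gamma$. Put $\xi_i=1$, $\xi_j=-\operatorname{sgn}M_{ij}$, and let the other coordinates be zero. Then
$$\langle\pi,T\rangle\le3\Gamma-\frac{\rho^{-1/m}}{m\Gamma}.$$
Fix $\rho$ so that the right side is below $-1$. This contradicts $\pi\in\Pi(w)$.

(iii) *Step functions.* With this pair $(w,\pi)$, put $\psi_i^0(t)=\operatorname{sgn}(t)\sum_{k\le K|t|}\pi_{ik}$. Note that $\psi^0_i(t)=1/m$ for $t\ge1$. Let $\xi$ be real with $\|\xi\|_\infty\le1+\delta'$. Rounding $\xi$ toward zero to a point of $G$ leaves every $\psi_i^0(\xi_i)$ unchanged.

If $\|\xi\|_\infty\le1$, the rounding changes $A\xi$ by $O(1/K)$. Otherwise it changes $A\xi$ by $O(1/K+\delta')$, but then $\sum_i\xi_i\psi^0_i(\xi_i)\ge1/m$. Taking $\delta'=\delta/C$ with $C$ large, we get in both cases

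$$\sum_i\psi_i^0(\xi_i)\big((A+\delta I)\xi\big)_i\ge-C/K. \tag{4.3}$$

(iv) *Smoothing.* The functions
$$\psi_i^1(t)=\frac tK+\frac1{2\pi}\int_0^{2\pi}\psi_i^0(t\cos\varphi)\cos\varphi\,d\varphi$$
form a gauge. Let $\zeta\in\mathbb C^m$ with $\|\zeta\|_\infty\le1+\delta'$. Apply (4.3) to $\xi=\operatorname{Re}(e^{\mathrm i\varphi}\zeta)$ and average over $\varphi$. The sine terms integrate to zero, and the term $t/K$ contributes $O(1/K)$. Hence $Q(A+\delta I,\zeta)\ge-C/K$ for the gauge $\psi^1$.

For $t\ge1+\delta'/2$ we have $t\cos\varphi\ge1$ on an arc of length at least $\delta/C$, so $\psi_i^1(t)\ge\delta/C$. It follows that $\Psi_i^1(1+\delta')\ge b$ for all $i$, where $b=\delta^2/C$. Define
$$\psi_i(t)=\frac{\psi_i^1(t/w_i)}{b\,w_i}.$$
If $\Psi_i(|z_i|)\le1$ for all $i$, then $\|W^{-1}z\|_\infty\le1+\delta'$, and therefore $Q(M+\delta I,z)\ge-C/(K\delta^2)$. The choice $K=\lceil Cn\delta^{-3}\rceil$, with $C$ large, gives (4.2). Q.E.D.

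**Theorem 5.** *There is $C=C(m,\Gamma)$ with the following property. If $\mathcal M$ is $\Gamma$-connected, $0<\delta\le1$ and $N(\mathcal M)>Cn^2\delta^{-6}$, then $\mathcal M+\delta I$ has a certificate of order $n$.*

*Proof.* Apply Proposition 4 with $\delta/2$. If $\Psi(x)\le1$, then
$$Q(M+\delta I,x)\ge\frac\delta2S(x)-\frac\delta{4n}>\frac\delta2\Big(\Psi(x)-\frac1n\Big).$$
Q.E.D.

## 5. UPPER BOUNDS ON THE NUMBER OF REGIONS

The first of our two principal results is the following.

**Theorem 6.** *Let $\mathcal M$ be $\Gamma$-connected with $\lambda(\mathcal M)\le-\varepsilon$, where $0<\varepsilon\le1/2$. Then some plain model over $\mathcal M$ has two equilibrium price vectors, and its number $N$ of regions can be taken to satisfy the following bounds, with $C=C(m,\Gamma)$.*

*(a) For every $m$:* $\ \log N\le C\varepsilon^{-1}\log^2(1/\varepsilon)$.

*(b) For $m=3$ and gross substitutes:* $\ \log N\le C\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$.

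*(c) For $m=2$:* $\ N\le C\varepsilon^{-38}$.

For the proof we change coordinates. We describe the graph of $\psi_i$ by writing $t=e^{g_i(\sigma)}$ and $\psi_i(t)=e^{\sigma-g_i(\sigma)}$, so that $e^\sigma=t\psi_i(t)$. Power gauges then correspond to affine functions $g_i$ with the common slope $1/r$. For $\sigma,g\in\mathbb R^m$ define
$$H(\sigma,g)=\min_{M\in\mathcal M}\ \min_{|\zeta_1|=\dots=|\zeta_m|=1}\ \operatorname{Re}\sum_{i,j}\bar\zeta_i\,e^{\sigma_i-g_i}M_{ij}\,e^{g_j}\zeta_j .$$
Adding a constant to all $g_i$ leaves $H$ unchanged. Adding $\tau$ to all $\sigma_i$ multiplies it by $e^\tau$.

**Lemma 7.** *The function $H(\sigma,g)$ is concave in $g$.*

*Proof.* Fix $M$, $\zeta$, $g^0$ and $g^1$. Let $F(z)$ be the double sum with $g=(1-z)g^0+zg^1$. It is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$. The imaginary part of $z$ only rotates the $\zeta_j$. Thus $\operatorname{Re}F\ge H(\sigma,g^0)$ on the left boundary line and $\operatorname{Re}F\ge H(\sigma,g^1)$ on the right one. The maximum principle for a strip gives
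$$\operatorname{Re}F(t)\ge(1-t)H(\sigma,g^0)+tH(\sigma,g^1),\qquad0\le t\le1.$$
Now minimize over $M$ and $\zeta$. Q.E.D.

For the rest of the section $\mathcal M$ is $\Gamma$-connected, $0<\delta\le1/e$, and
$$R=2\log(1/\delta),\qquad \Sigma=\{\sigma\in[-R,0]^m:\ \max_i\sigma_i=0\}.$$

**Lemma 8.** *Let $L\ge R$. Suppose that no plain model over $\mathcal M$ with at most $Ce^{16L}\delta^{-6}$ regions has two equilibrium price vectors, where $C$ is sufficiently large. Then there are nondecreasing 1-Lipschitz functions $g_1,\dots,g_m$ on $[-4L,4L]$ such that $|g_i-g_j|=O(1)$ and*

$$H\big(\sigma,(g_i(\sigma_i))_i\big)\ge-(m+1)\,\delta\,e^{\max_i\sigma_i}\qquad\text{for } \sigma\in[-4L,4L]^m. \tag{5.1}$$

*Proof.* Take the gauge of Proposition 4 with $n=\lceil e^{8L}\rceil$. For $-8L\le s\le0$, let $e^{g_i(s)}$ be the positive solution of $t\psi_i(t)=e^s$. Both $g_i(s)$ and $s-g_i(s)$ increase with $s$, so $g_i$ is 1-Lipschitz.

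Since $\Psi_i(t)\le t\psi_i(t)$, inequality (4.2) applies to $z_i=\zeta_ie^{g_i(\sigma_i)}$. It gives $H+\delta\sum_ie^{\sigma_i}\ge-\delta/(2n)$. This implies the inequality in (5.1) on $[-8L,0]^m$.

Next let $i\to j$ be an arc, let $|M_{ij}|\ge1/\Gamma$, and write $t_i=e^{g_i(s)}$. Apply (4.2) with $z_i=t_i$, $z_j=-t_j\operatorname{sgn}M_{ij}$ and the other coordinates zero. After division by $e^s$,
$$M_{ii}+M_{jj}+2\delta-|M_{ij}|\frac{t_j}{t_i}+|M_{ji}|\frac{t_i}{t_j}\ge-1 .$$
Hence $t_j/t_i=O(1)$. Strong connectivity bounds all the differences $g_i-g_j$. Finally, translate the interval by $4L$. Both sides of (5.1) are multiplied by the same factor. Q.E.D.

**Lemma 9.** *Let $\theta\in[0,1]$ and $\gamma\in\mathbb R^m$, with $|\gamma_i-\gamma_j|=O(1)$. If*

$$H(\sigma,\theta\sigma+\gamma)\ge-O(\delta)\qquad\text{for all }\sigma\in\Sigma, \tag{5.2}$$

*then $\lambda(\mathcal M)\ge-O(\delta)$.*

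*Proof.* We may assume $\gamma_1=0$. Since $\Sigma$ is compact, we may also move $\theta$ into $(0,1)$ at a cost of at most $\delta$ in (5.2). Put $r=1/\theta$ and $d_i=e^{-r\gamma_i}$.

Scale a given real $x\ne0$ so that the numbers $e^{\sigma_i}=d_i|x_i|^r$ have maximum 1. The denominator in (2.2) is then at least 1. The numerator is $y^TMx$, where $y_i$ has the sign of $x_i$ and
$$|x_i|=e^{\theta\sigma_i+\gamma_i},\qquad|y_i|=e^{(1-\theta)\sigma_i-\gamma_i}.$$
Let $Z$ be the set of indices with $\sigma_i<-R$, including those with $x_i=0$.

Suppose that $\theta\le1/2$. Then $|y_i|=O(\delta)$ whenever $\sigma_i\le-R$, so deleting the rows in $Z$ changes $y^TMx$ by $O(\delta)$. What remains is affine in $(x_j)_{j\in Z}$. We can therefore move these coordinates to a vertex of the box $|x_j|\le e^{-\theta R+\gamma_j}$ without increasing it. The new vector has $\sigma\in\Sigma$, and restoring the deleted rows for this vector costs $O(\delta)$ again. By (5.2), the original numerator is at least $-O(\delta)$.

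If $\theta>1/2$, interchange the roles of rows and columns, and of $y$ and $x$. Q.E.D.

*Proof of Theorem 6.* In each case we choose $L\ge R$, assume the hypothesis of Lemma 8, and derive (5.2). Lemma 9 then gives $\lambda(\mathcal M)\ge-O(\delta)$. For $\delta=\varepsilon/C$ with $C$ large, this is a contradiction. Hence some plain model with $O(e^{16L}\delta^{-6})$ regions has two equilibrium price vectors, which is the stated bound.

We use (5.1) in the form

$$H\big(\sigma,(g_i(\sigma_i+\tau))_i\big)\ge-(m+1)\delta, \tag{5.3}$$

valid whenever $\sigma\in\Sigma$ and all $\sigma_i+\tau$ lie in $[-4L,4L]$.

**(a)** Take $L=R^2/\delta$ and put $\bar g_i(s)=L^{-1}\int_0^Lg_i(s+\tau)\,d\tau$. By (5.3) and Lemma 7,
$$H\big(\sigma,(\bar g_i(\sigma_i))_i\big)\ge-(m+1)\delta\qquad\text{on }\Sigma.$$
Let $\theta=\bar g_1'(0)\in[0,1]$ and $\gamma_i=\bar g_i(0)$. The $g_i$ are 1-Lipschitz and differ from one another by $O(1)$. So for $|s|\le R$,
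$$\bar g_i'(s)=\frac{g_i(s+L)-g_i(s)}L=\theta+O(R/L),$$
and hence $\bar g_i(s)=\theta s+\gamma_i+O(\delta)$. At $g=\theta\sigma+\gamma$ with $\sigma\in\Sigma$, every term in the definition of $H$ is $O(1)$. Changing $g$ by $O(\delta)$ therefore changes $H$ by $O(\delta)$, and (5.2) follows.

**(b)** Take $L=(R^3/\delta)^{1/2}$. The errors of first order in $1/L$ are now too large to ignore. We shall absorb them in the gap in Jensen's inequality.

Fix a smooth function $P$ supported in $[-1,1]$ with $\int P^2=1$. Let $\tau$ be a random variable with density $w(\tau)=P(\tau/L)^2/L$, and put $\bar g_i(s)=\mathbb E\,g_i(s+\tau)$. Integration by parts gives, for $|s|\le R$,
$$\bar g_i''=O(L^{-1}),\qquad\bar g_i'''=O(L^{-2}),\qquad\bar g_i'-\bar g_j'=O(L^{-1}),\qquad\bar g_i''-\bar g_j''=O(L^{-2}).$$

Let $\theta\in[0,1]$ be the *median* of the three numbers $\bar g_i'(0)$. Put $a_i=\bar g_i'(0)-\theta$ and $\kappa=\bar g_1''(0)$. Then

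$$|a_i-a_j|=|a_i|+|a_j|\qquad(i\ne j). \tag{5.4}$$

This is the only place where $m=3$ is used.

Call $i$ *near* if $|a_i|\le2R|\kappa|$. Put $k_i=a_i^2/(2\kappa)$ if $i$ is near and $\kappa\ne0$, and $k_i=0$ otherwise. In all cases $|k_i|\le R|a_i|=O(1)$. Define
$$q_i(s)=k_i+a_is+\tfrac12\kappa s^2,\qquad\gamma_i=\bar g_i(0)-k_i .$$
Taylor's formula gives, for $|s|\le R$,

$$\bar g_i(s)=\theta s+\gamma_i+q_i(s)+O(\delta),\qquad\bar g_i'(s)=\theta+q_i'(s)+O(\delta/R). \tag{5.5}$$

We claim that for $\sigma\in\Sigma$ and $i\ne j$,

$$|q_j(\sigma_j)-q_i(\sigma_i)|\le5R\,|q_j'(\sigma_j)-q_i'(\sigma_i)|. \tag{5.6}$$

Suppose first that both indices are near. If $\kappa=0$, both sides vanish. If $\kappa\ne0$, then $q_i=(q_i')^2/(2\kappa)$ and $|q_i'|\le3R|\kappa|$ on $[-R,0]$, and likewise for $j$. This gives (5.6).

Otherwise $a=|a_i|+|a_j|$ exceeds $2R|\kappa|$. By (5.4), the difference of the derivatives is at least $a-R|\kappa|\ge a/2$ in absolute value. The left side of (5.6) is at most $2Ra+|\kappa|R^2/2\le9Ra/4$. The claim follows.

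Now fix $\sigma\in\Sigma$ and $i\ne j$, and put
$$Y=g_j(\sigma_j+\tau)-g_i(\sigma_i+\tau),\qquad T=\theta(\sigma_j-\sigma_i)+\gamma_j-\gamma_i,\qquad u=\bar g_j'(\sigma_j)-\bar g_i'(\sigma_i).$$
By (5.5) and (5.6), $|T-\mathbb EY|\le5R|u|+O(\delta)$. Since $R|u|=O(R^2/L)=O(1)$,

$$e^T\le e^{\mathbb EY}\big(1+CR|u|+C\delta\big). \tag{5.7}$$

On the other hand, $u=-\int(Y-\mathbb EY)w'$ and $\int(w')^2/w=O(L^{-2})$. By the Cauchy–Schwarz inequality, $\operatorname{Var}Y\ge L^2u^2/C$. Also $|Y-\mathbb EY|=O(R)$. The elementary inequality $e^y\ge1+y+y^2/(B+2)$, valid for $y\ge-B$ and $B\ge0$, now yields

$$\mathbb E\,e^Y\ge e^{\mathbb EY}\Big(1+\frac{L^2u^2}{CR}\Big). \tag{5.8}$$

By completing the square, the term linear in $|u|$ in (5.7) exceeds the quadratic term in (5.8) by at most $O(R^3/L^2)=O(\delta)$. Hence $e^T\le(1+O(\delta))\,\mathbb E\,e^Y$. As $e^{\sigma_i+T}=O(1)$, we obtain

$$e^{\sigma_i+T}\le e^{\sigma_i}\,\mathbb E\,e^Y+O(\delta). \tag{5.9}$$

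For gross substitutes the minimum over $\zeta$ is attained at $\zeta=(1,1,1)$, so
$$H(\sigma,g)=\min_{M\in\mathcal M}\Big(\sum_iM_{ii}e^{\sigma_i}-\sum_{i\ne j}|M_{ij}|\,e^{\sigma_i+g_j-g_i}\Big).$$
For each $M$, average the inequality supplied by (5.3) over $\tau$, and apply (5.9) to every off-diagonal term. The result is (5.2).

**(c)** Take $L=R$, so that $e^{16L}\delta^{-6}=\delta^{-38}$. For $0<u\le2R$, let $s_-(u)$ and $s_+(u)$ be the least and greatest slopes of chords of $g_1$ over subintervals of $[-2R,2R]$ of length $u$.

We first show that $s_-(v)\le s_+(u)$ for all such $u$ and $v$. Start at 0, step by $+u$ from nonpositive points, and step by $-v$ from positive points. The walk stays in $[-2R,2R]$. After $k$ steps up and $l$ steps down, both $ku-lv$ and the change in $g_1$ are bounded. That change is at most $ku\,s_+(u)-lv\,s_-(v)$. Letting the number of steps tend to infinity proves the inequality.

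Put $\theta=\sup_vs_-(v)\in[0,1]$. By continuity, $g_1$ has within $[-2R,2R]$ a chord of slope exactly $\theta$ of every length up to $2R$.

For $|\Delta|\le R$, the values $g_2(t+\Delta)-g_1(t)$ with $t,t+\Delta\in[-4R,4R]$ fill an interval $[a(\Delta),b(\Delta)]$. Given $\Delta$ and $\Delta'$, put $u=\Delta-\Delta'$. Choose $t$ with $t,t+u\in[-2R,2R]$ and $g_1(t+u)-g_1(t)=\theta u$. Then
$$\theta u=[g_2(t+\Delta)-g_1(t)]-[g_2(t+\Delta)-g_1(t+u)]\le b(\Delta)-a(\Delta').$$
Thus $a(\Delta')-\theta\Delta'\le b(\Delta)-\theta\Delta$ for all $\Delta,\Delta'$. So there is a number $\gamma_2$ with $\theta\Delta+\gamma_2\in[a(\Delta),b(\Delta)]$ for all $|\Delta|\le R$. Taking $\Delta=0$ shows that $\gamma_2=O(1)$.

Set $\gamma_1=0$. Since $H$ depends on $g$ only through $g_2-g_1$, inequality (5.3) gives (5.2). Q.E.D.

## 6. LOWER BOUNDS ON THE NUMBER OF REGIONS

We now show that the powers of $\varepsilon$ in parts (a) and (b) of Theorem 6 cannot be improved.

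**Theorem 10.** *For every $m\ge3$ there is a finite family $\mathcal M$ of gross substitutes, $\Gamma$-connected for some $\Gamma$, with $\lambda(\mathcal M)=0$ and the following property. For all small $\varepsilon>0$, the family $\mathcal M-\varepsilon I$ has a certificate of order at least*
$$\exp(\varepsilon^{-1/2}/C)\quad\text{if } m=3,\qquad\qquad\exp(\varepsilon^{-1}/C)\quad\text{if } m\ge4 .$$
*In particular, $N(\mathcal M-\varepsilon I)$ exceeds this number, and the conclusions of Theorem 2 hold for all models over $\mathcal M-\varepsilon I$ with at most this many regions.*

*Proof.* For every small $h>0$ we construct a gauge such that

$$Q(M,x)\ge\frac h{C_1}S(x)-Ce^{-L}\qquad\text{whenever } M\in\mathcal M,\ \Psi(x)\le1. \tag{6.1}$$

Here $L$ is a constant multiple of $h^{-1/2}$ if $m=3$, and $L=1/h$ if $m\ge4$. With $h=2C_1\varepsilon$, this gives $Q(M-\varepsilon I,x)\ge\varepsilon\Psi(x)-Ce^{-L}$. So (2.1) holds with $\mu=\varepsilon$ for all $n<\varepsilon e^L/C$, which proves the theorem.

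For gross substitutes, replacing every $x_i$ by $|x_i|$ does not increase $Q$. It is therefore enough to check (6.1) for $x\ge0$.

**Three commodities.** Let $\mathcal M$ consist of
$$M=\begin{pmatrix}8&-4&-16\\0&1&0\\0&0&16\end{pmatrix}$$
and the two matrices obtained from it by permuting the commodities cyclically. We have
$$x^TMx=(x_2-2x_1)^2+(4x_3-2x_1)^2,$$
so $\lambda(\mathcal M)\ge0$.

Given $r$ and $d$, choose $x>0$ with $(d_ix_i^r)_i=(1,4,1/4)$. The numerator in (2.2) is then
$$16-4\Big(\frac{4d_1}{d_2}\Big)^{1/r}-16\Big(\frac{d_1}{4d_3}\Big)^{1/r}.$$
Add this to its two cyclic counterparts. The six subtracted terms have product $8^6$, hence sum at least 48. One of the three numerators is therefore nonpositive, and $\lambda(\mathcal M)=0$.

Let $\eta>0$ be a small constant, and put
$$L=(\eta/h)^{1/2},\qquad\chi(s)=1+h\min(s^2,L^2),\qquad\psi_i(t)=t\,\chi(\log|t|).$$
Then $1\le\chi\le1+\eta$, and $\chi$ has Lipschitz constant $2hL$. For small $h$ this constant is below 1, so $\psi$ is a gauge. By symmetry it suffices to treat the displayed matrix. With $\chi_i=\chi(\log x_i)$,
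$$Q(M,x)=\chi_1\,x^TMx+(\chi_2-\chi_1)x_2^2+16(\chi_3-\chi_1)x_3^2 .$$

Suppose that $|x_2-2x_1|\ge x_1$ or $|4x_3-2x_1|\ge x_1$. Then $x^TMx\ge\|x\|_2^2/C$, while the last two terms are at most $16\eta\|x\|_2^2$ in total absolute value. So (6.1) holds if $\eta$ is small.

Otherwise $u=x_2/(2x_1)$ and $v=2x_3/x_1$ lie in $(1/2,3/2)$. Put $s=\log x_1$. If $s<1-L$, then $Q$ and $S$ are $O(e^{-2L})$, and (6.1) holds. In the remaining case $|s|\le L-1$, because $\Psi(x)\le1$ forces $x_1\le\sqrt2$. The Lipschitz bound then gives
$$\frac{Q(M,x)}{4x_1^2}\ge(u-1)^2+(v-1)^2-ChL\big(|u-1|+|v-1|\big)+\chi(s+\log2)+\chi(s-\log2)-2\chi(s).$$
The second difference of $\chi$ equals $2h(\log2)^2$. The other terms sum to at least $-Ch^2L^2=-C\eta h$. For small $\eta$ the right side is at least $h/2$. Since $S(x)=O(x_1^2)$ here, (6.1) follows.

**Four or more commodities.** Let $E_{ij}(a,b)$ be the identity matrix with its entries $(i,i)$, $(j,j)$ and $(i,j)$ replaced by $a$, $b$ and $-4$. Let $J$ be the matrix of ones, and put
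$$\mathcal M=\{E_{12}(1,4),\ E_{21}(1,4),\ E_{34}(4,1),\ E_{43}(4,1),\ 10m^2I-J\}.$$
The last matrix makes the family connected. All five matrices have positive semidefinite symmetric parts, so $\lambda(\mathcal M)\ge0$.

Let $r$ and $d$ be given. If $r\ge2$, order $\{i,j\}=\{1,2\}$ so that $d_j\le d_i$. Test $E_{ij}(1,4)$ at $x_i=1$, $x_j=1/2$, with the other coordinates zero. The numerator in (2.2) is $-d_i+2^{2-r}d_j\le0$. If $r\le2$, order $\{i,j\}=\{3,4\}$ in the same way and test $E_{ij}(4,1)$ at $x_i=1$, $x_j=2$. The numerator is $-4d_i+2^rd_j\le0$. Hence $\lambda(\mathcal M)=0$.

Take $\psi_i(t)=|t|^{r_i-1}\operatorname{sgn}t$, with $r_1=r_2=2-h$ and $r_i=2+h$ for $i\ge3$. For $u,v\ge0$ and $\theta=1/r$, the weighted arithmetic-geometric mean inequality gives
$$au^r+bv^r\ge k(\theta)\,u^{r-1}v,\qquad k(\theta)=\Big(\frac a{1-\theta}\Big)^{1-\theta}\Big(\frac b\theta\Big)^\theta .$$
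When $ab=4$, we have $k(1/2)=4$ and $(\log k)'(1/2)=\log(b/a)$. Our choice of exponents therefore makes $k\ge4+h/C$ for each of the four matrices $E_{ij}$. For these matrices, $Q\ge hS/C$ everywhere.

For the last matrix let $t=\|x\|_\infty$, which is at most 2 when $\Psi(x)\le1$. If $t<e^{-1/h}$, then $Q$ and $S$ are $O(e^{-1/h})$. Otherwise $1/e\le t^{\pm h}\le e$, so $S(x)\ge t^2/e$ and
$$Q(10m^2I-J,x)\ge10m^2S(x)-e\,m^2t^2\ge S(x).$$
This proves (6.1). Q.E.D.

*Remark.* In the first example, a restriction to $n$ regions relaxes the size-free condition by an amount of order $1/\log^2n$. A correction of the same order was found by Brunet and Derrida [6] for travelling fronts with a cutoff. The larger correction in the second example comes from two disjoint pairs of commodities that pull the exponent $r$ in opposite directions. Three commodities contain no two disjoint pairs, and (5.4) expresses this fact.

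## 7. CONCLUSION

We have given a test for uniqueness that takes the number of regions into account. It is sufficient for the convergence of a damped decomposition by commodities, and for connected families it is necessary in the sense of Theorem 5. Table 1 summarizes the resulting bounds for $\Gamma$-connected families of margin $-\varepsilon$, with $m$ fixed and $\Gamma$ fixed and sufficiently large.

| Commodities | Upper bound on $\log N$, all families | Lower bound on $\log N$, some family |
|---|---|---|
| 2 | $C\log(1/\varepsilon)$ | none claimed |
| 3, gross substitutes | $C\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ | $\varepsilon^{-1/2}/C$ |
| 4 or more | $C\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-1}/C$ |

Table 1. The smallest model with two equilibrium price vectors

Several points remain open. We do not know whether the logarithmic factors in the last two rows are needed. For three commodities that are not gross substitutes, our results place the worst-case exponent only between $1/2$ and $1$. The exponent 38 in Theorem 6(c) has not been optimized. Finally, the bound $\omega_0$ in Theorem 2 comes from a compactness argument, and a practical choice of $\omega$ would require numerical study.
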